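\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Proof of Convergence of Stochastic Momentum Methods\\ for Nonconvex $C^{1+\alpha}$ Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Wang and Tang proved that stochastic gradient descent, heavy ball, and Nesterov's method drive the gradient to zero almost surely when the cost function is bounded below and has a H\"older continuous gradient.
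We give a short, self-contained proof of their theorem, with the same assumptions and all of its conclusions.
The key observation is that the steps taken while the gradient exceeds a fixed level have finite total length, noise included.
The triangle inequality then replaces both the convergence theorem for the accumulated noise and the analysis of upcrossings.
The argument also covers stochastic stepsizes, even for oracles that are biased or have only a moment of order $1+\alpha$.

\section{Introduction}
Many learning tasks amount to solving
\begin{equation*}
\min_{\bx\in\R^d} f(\bx),
\end{equation*}
where $f$ is nonconvex and $\nabla f$ can be observed only with noise.
The standard algorithms are \emph{Stochastic Gradient Descent} (SGD), which goes back to \cite{rm}, and the stochastic versions, SHB and SNAG, of the heavy ball method \cite{polyak} and Nesterov's accelerated gradient method \cite{nesterov}.
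Wang and Tang \cite{wt} analyzed the three together for $f\in C^{1+\alpha}$.
Their main theorem says that, almost surely, the values $f(\bx_t)$ converge and $\nabla f(\bx_t)\to0$.
It requires neither bounded iterates, nor bounded gradients, nor monotone stepsizes.

Let $\gamma_t$ be the stepsize and $\bg_t$ the noisy gradient.
Proofs of such theorems usually have two parts.
First, a descent inequality gives $\sum_t\gamma_t\norm{\nabla f(\bx_t)}^2<\infty$, and hence $\liminf_t\norm{\nabla f(\bx_t)}=0$.
Second, the lower limit is turned into a limit.
Since the path generally has infinite length, the second part is customarily based on cancellation in the noise series $\sum_t\gamma_t(\bg_t-\nabla f(\bx_t))$.

This cancellation is not needed.
Where $\norm{\nabla f(\bx_t)}>\epsilon$, the conditional mean of $\norm{\bg_t}$ is at most a constant, depending on $\epsilon$, times $\norm{\nabla f(\bx_t)}^2$.
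So the first part already yields
\begin{equation}\label{eq:idea}
\sum_{t=0}^\infty\gamma_t\norm{\bg_t}\,\one_{\{\norm{\nabla f(\bx_t)}>\epsilon\}}<\infty\quad\text{a.s.}
\end{equation}
The resulting proof has the following features.
\begin{itemize}
\item The limit $\nabla f(\bx_t)\to0$ follows from \eqref{eq:idea} by one inequality, namely \eqref{eq:key}.
It needs no martingale convergence theorem, no upcrossing intervals, and no auxiliary lemma on oscillating sequences.
Doob's theorem enters the main proof once, for the convergence of $f(\bx_t)$.
\item Momentum is handled by one pathwise inequality, which has no free parameters and has the same form as the descent inequality for SGD.
\item Stochastic stepsizes need no modified copies of the algorithm.
They also need no second moments, because no variance of a sum is ever computed.
\end{itemize}

Section 2 compares the argument with earlier ones and identifies what it borrows.
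Section 3 contains the complete proof of the main theorem.
Section 4 treats stochastic stepsizes, and Section 5 closes with some comments.
Theorems 1--3 are numbered as their counterparts in \cite{wt}.

\section{Related Works}
For SGD with a Lipschitz gradient, almost sure convergence is due to Bertsekas and Tsitsiklis \cite{bt96,bt00}.
Wang and Tang \cite{wt} extend their method to the unified momentum scheme of Yan et al.\ \cite{yan}.
They expand the momentum in past gradients, estimate the resulting double sums, prove that a truncated noise martingale converges, and exclude infinitely many upcrossings by contradiction.

The simplest earlier route known to us is that of Orabona \cite{orabona}, extended to SHB and SNAG with $\alpha=1$ by Liu and Yuan \cite{ly}.
After a Lyapunov inequality and the Robbins--Siegmund theorem, the proof in \cite{ly} needs three more ingredients: the convergence of the noise martingale, the convergence of a second series caused by the momentum, and Orabona's lemma on sequences, which extends \cite[Proposition 2]{ais} and rules out oscillation.
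Hudiani \cite{hudiani} applies this lemma to SGD with a H\"older gradient, and Mukherjee and Liu \cite{ml} follow the same route for clipped methods.
Here the three ingredients are replaced by the displays \eqref{eq:length} and \eqref{eq:key}.

Cancellation in the noise is also used in the abstract convergence theorem of Li and Milzarek \cite{lm}, in Louzi's study of biased SGD \cite{louzi}, and in the time window analysis of Qiu, Ma, and Milzarek \cite{qmm}.
The last paper motivates its windows by an example in which the path has infinite length.
Estimate \eqref{eq:idea} shows that all but a finite part of that length is accumulated where the gradient is already small.

Several of our tools are borrowed.
The auxiliary sequence $(\bz_t)$ comes from \cite{gfj,yan}.
Lyapunov functions that add a squared momentum term to $f(\bz_t)$ appear in \cite{ly,qmm}.
The version with exponent $1+\alpha$ is used by Yamada, Sato, and Iiduka \cite{ysi} for bounds in expectation.
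Following a path until the gradient first becomes small is a classical device for trust-region methods \cite[Section 6.4]{cgt}, which also inspired \cite{lm}.
In that setting, Bandeira, Scheinberg, and Vicente \cite{bsv} sum the random trust-region radii over the iterations with a large gradient, and this is the closest analogue of \eqref{eq:idea} that we know.
Our contribution is to observe that \eqref{eq:idea} holds for stochastic gradient steps with unbounded noise, and that it makes the study of the noise series unnecessary.

\section{Stochastic Gradient Methods with Momentum}
\subsection{Notations and Setup}
Fix $\beta\in[0,1)$, $s\ge0$, and $\bx_0\in\R^d$.
At time $t$ the oracle returns $\bg_t=\bg(\bx_t,\xi_t)$, where $\bg$ is a Borel function and $\xi_t$ is a random variable.
The \emph{Stochastic Unified Momentum} method \cite{yan,wt} starts from $\by_0^s=\bx_0$ and iterates
\begin{equation}\label{eq:sum}
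\by_{t+1}^s=\bx_t-s\gamma_t\bg_t,\qquad
\bx_{t+1}=\bx_t-\gamma_t\bg_t+\beta(\by_{t+1}^s-\by_t^s).
\end{equation}
The choices $s=0$, $s=1$, and $s=1/(1-\beta)$ give SHB, SNAG, and SGD, respectively.
The assumptions are those of \cite{wt}.
\begin{enumerate}[\bf({A}.1)]
\item $f$ is continuously differentiable and $f_*=\inf f>-\infty$.
\item For some $\alpha\in(0,1]$ and $A>0$, $\norm{\nabla f(\bx)-\nabla f(\by)}\le A\norm{\bx-\by}^\alpha$ for all $\bx,\by$.
\item $\E[\bg(\bx,\xi_t)]=\nabla f(\bx)$ for all $\bx$ and $t$.
\item For some $\sigma,C>0$, $\E\norm{\bg(\bx,\xi_t)-\nabla f(\bx)}^2\le\sigma^2+C\norm{\nabla f(\bx)}^2$ for all $\bx$ and $t$.
\item The variables $\xi_0,\xi_1,\dots$ are independent.
\item The $\gamma_t\ge0$ are deterministic, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^{1+\alpha}<\infty$.
\end{enumerate}

We abbreviate
\begin{equation*}
q=1+\alpha,\qquad a_t=\frac{\gamma_t}{1-\beta},\qquad \bu_t=a_t\bg_t,\qquad G_t=\norm{\nabla f(\bx_t)},
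\end{equation*}
and write $\E_t$ for conditional expectation given $\F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.
The point $\bx_t$ is $\F_t$-measurable, while $\xi_t$ is independent of $\F_t$.
Hence (A.3), (A.4), and the bound $\norm{\bg_t}^r\le1+\norm{\bg_t}^2$ give, with $B=1+\sigma^2+C$,
\begin{equation}\label{eq:oracle}
\E_t\bg_t=\nabla f(\bx_t),\qquad \E_t\norm{\bg_t}^r\le B(1+G_t^2)\quad(1\le r\le2).
\end{equation}
By the mean value theorem and (A.2), for all $\bx,\bz,\bh\in\R^d$,
\begin{equation}\label{eq:mvt}
|f(\bz+\bh)-f(\bz)-\langle\nabla f(\bx),\bh\rangle|\le A\big(\norm{\bz-\bx}+\norm{\bh}\big)^\alpha\norm{\bh}.
\end{equation}

\subsection{Convergence in Expectation}
\begin{theorem}\label{thm:mean}
Under (A.1)--(A.6), the iterates of \eqref{eq:sum} satisfy
\begin{equation*}
\sum_{t=0}^\infty\gamma_t\,\E\norm{\nabla f(\bx_t)}^2\le C_0
\end{equation*}
for a finite constant $C_0$ that depends only on $f,\bx_0,\beta,s,(\gamma_t),C,\sigma$.
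\end{theorem}

We first pass to a sequence that moves by plain stochastic gradient steps.

\begin{lemma}\label{lem:rec}
Let $\bz_t=(\bx_t-\beta\by_t^s)/(1-\beta)$, $\bp_t=\bz_t-\bx_t$, and $\kappa=\beta\big(s-\frac1{1-\beta}\big)$.
Then $\bp_0=0$ and
\begin{equation}\label{eq:rec}
\bz_{t+1}=\bz_t-\bu_t,\qquad \bp_{t+1}=\beta\bp_t+(1-\beta)\kappa\bu_t.
\end{equation}
\end{lemma}
\begin{proof}
Since $\by_0^s=\bx_0$, we have $\bp_0=0$.
By \eqref{eq:sum}, $\bx_{t+1}-\beta\by_{t+1}^s=\bx_t-\beta\by_t^s-\gamma_t\bg_t$, which is the first recursion.
The second follows from
$\bp_{t+1}=\beta(\bz_{t+1}-\by_{t+1}^s)=\beta\big(\bp_t-\bu_t+s(1-\beta)\bu_t\big)$.
\end{proof}

Thus $\bp_{t+1}$ is a convex combination of $\bp_t$ and $\kappa\bu_t$, which makes the descent inequality immediate.

\begin{lemma}\label{lem:descent}
Let $V_t=f(\bz_t)-f_*+\frac{A}{1-\beta}\norm{\bp_t}^q\ge0$ and $K=A(2+|\kappa|^q)$.
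Along every sample path,
\begin{equation*}
V_{t+1}\le V_t-\langle\nabla f(\bx_t),\bu_t\rangle+K\norm{\bu_t}^q.
\end{equation*}
\end{lemma}
\begin{proof}
For $v,w\ge0$ we have $(v+w)^\alpha w\le v^\alpha w+w^q\le v^q+2w^q$.
So \eqref{eq:mvt} with $(\bx,\bz,\bh)=(\bx_t,\bz_t,-\bu_t)$ gives
\begin{equation*}
f(\bz_{t+1})-f(\bz_t)\le-\langle\nabla f(\bx_t),\bu_t\rangle+A\norm{\bp_t}^q+2A\norm{\bu_t}^q.
\end{equation*}
By \eqref{eq:rec} and the convexity of $\norm{\cdot}^q$,
\begin{equation*}
\frac{A}{1-\beta}\big(\norm{\bp_{t+1}}^q-\norm{\bp_t}^q\big)\le-A\norm{\bp_t}^q+A|\kappa|^q\norm{\bu_t}^q.
\end{equation*}
Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Put $D=KB$. Lemma \ref{lem:descent} and \eqref{eq:oracle} give
\begin{equation}\label{eq:drift}
\E_tV_{t+1}\le V_t-a_tG_t^2+Da_t^q(1+G_t^2).
\end{equation}
By (A.2), $\nabla f$ grows at most linearly.
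Induction on \eqref{eq:sum}, using \eqref{eq:oracle} with $r=2$, therefore bounds the second moments of $\bx_t$, $\by_t^s$, and $G_t$ in terms of $t$ and the data listed in the theorem.
By \eqref{eq:drift}, $\E V_t$ has such a bound too.

Choose $T$ such that $Da_t^\alpha\le\frac12$ for all $t\ge T$. Then
\begin{equation}\label{eq:super}
\E_tV_{t+1}+\tfrac12a_tG_t^2\le V_t+Da_t^q\qquad(t\ge T).
\end{equation}
Taking expectations and summing, we get $\frac12\sum_{t\ge T}a_t\E G_t^2\le\E V_T+D\sum_ta_t^q<\infty$.
The finitely many terms with $t<T$ have already been bounded.
\end{proof}

\subsection{Almost Sure Convergence}
The following is the main theorem of \cite{wt}.

\begin{theorem}\label{thm:main}
Under (A.1)--(A.6), the iterates of \eqref{eq:sum} have the following properties almost surely:
\begin{enumerate}[(i)]
\item $f(\bx_t)$ converges to a finite limit;
\item $\nabla f(\bx_t)\to0$;
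\item $\bx_t$ converges, provided that $f(\bx)\to+\infty$ as $\norm{\bx}\to\infty$ and that each set $\{a\le f\le b\}$ contains only finitely many critical points.
\end{enumerate}
\end{theorem}

The proof rests on the second assertion of the next lemma, which is \eqref{eq:idea}.

\begin{lemma}\label{lem:length}
Under (A.1)--(A.6), almost surely,
\begin{enumerate}[(i)]
\item $\bu_t\to0$ and $\bp_t\to0$;
\item $\sum_t\norm{\bu_t}\one_{\{G_t>\epsilon\}}<\infty$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $\{G_t>\epsilon\}$ belongs to $\F_t$, and on it $1\le\epsilon^{-2}G_t^2$.
Hence \eqref{eq:oracle} gives
\begin{equation}\label{eq:length}
\E_t\norm{\bu_t}^q\le Ba_t^q(1+G_t^2),\qquad
\E_t\big[\norm{\bu_t}\one_{\{G_t>\epsilon\}}\big]\le B(1+\epsilon^{-2})\,a_tG_t^2.
\end{equation}
Both right-hand sides have summable expectations, by Theorem \ref{thm:mean}, (A.6), and the boundedness of $(a_t)$.
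So $\sum_t\norm{\bu_t}^q$ and $\sum_t\norm{\bu_t}\one_{\{G_t>\epsilon\}}$ are almost surely finite.
Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (ii).
The first series gives $\bu_t\to0$, and then $\bp_t=(1-\beta)\kappa\sum_{i<t}\beta^{t-1-i}\bu_i\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (ii).
Fix a sample path on which $\sum_ta_tG_t^2<\infty$ and the conclusions of Lemma \ref{lem:length} hold, and let $\epsilon>0$.
Since $\sum_ta_t=\infty$, for each $t$ there is a first index $\tau\ge t$ with $G_\tau\le\epsilon$.
We have $\bx_t-\bx_\tau=\bp_\tau-\bp_t+\sum_{t\le i<\tau}\bu_i$, and $G_i>\epsilon$ for $t\le i<\tau$.
Therefore, by (A.2),
\begin{equation}\label{eq:key}
G_t\le\epsilon+A\Big(\norm{\bp_t}+\norm{\bp_\tau}+\sum_{i\ge t}\norm{\bu_i}\one_{\{G_i>\epsilon\}}\Big)^\alpha.
\end{equation}
By Lemma \ref{lem:length}, the right-hand side tends to $\epsilon$ as $t\to\infty$.
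Since $\epsilon$ is arbitrary, $G_t\to0$.

For (i), inequality \eqref{eq:super} shows that $V_t+D\sum_{i\ge t}a_i^q$, $t\ge T$, is a nonnegative supermartingale.
By Doob's theorem, every such process has a finite limit almost surely.
So $V_t$ converges, and since $\bp_t\to0$, so does $f(\bz_t)$.
By \eqref{eq:mvt} with $(\bx,\bz,\bh)=(\bx_t,\bx_t,\bp_t)$,
\begin{equation*}
|f(\bz_t)-f(\bx_t)|\le G_t\norm{\bp_t}+A\norm{\bp_t}^q\to0.
\end{equation*}

Under the hypotheses of (iii), $(\bx_t)$ is bounded by (i).
By (i) and (ii), its cluster points are critical points on one level set of $f$.
They thus form a finite set $S$, and $\operatorname{dist}(\bx_t,S)\to0$.
Since $\bx_{t+1}-\bx_t=\bp_t-\bp_{t+1}-\bu_t\to0$, the point of $S$ nearest to $\bx_t$ is eventually constant, and $\bx_t$ converges to it.
\end{proof}

\section{Stochastic Stepsizes}
Now let $(\F_t)$ be any filtration such that $\gamma_t$ is $\F_t$-measurable and $\bg_t$ is $\F_{t+1}$-measurable.
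No integrability of $\gamma_t$ is assumed.
Accordingly, $\E_t=\E[\,\cdot\,|\F_t]$ is taken in the usual extended sense, for variables that are nonnegative or conditionally integrable.

\begin{theorem}\label{thm:random}
Assume (A.1) and (A.2).
Suppose that almost surely $\gamma_t\ge0$, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^{1+\alpha}<\infty$.
Suppose also that, for some constants $B,c>0$ and all $t$,
\begin{equation}\label{eq:weak}
\E_t\norm{\bg_t}^{1+\alpha}\le B(1+G_t^2),\qquad \langle\nabla f(\bx_t),\E_t\bg_t\rangle\ge cG_t^2.
\end{equation}
Then, almost surely, the iterates of \eqref{eq:sum} satisfy $\sum_t\gamma_tG_t^2<\infty$ and assertions (i)--(iii) of Theorem \ref{thm:main}.
\end{theorem}

\begin{remark}
In \cite[Theorem 3]{wt}, $\F_t=\sigma(\gamma_0,\xi_0,\dots,\gamma_{t-1},\xi_{t-1},\gamma_t)$, the variable $\xi_t$ is independent of $\F_t$, and (A.3) and (A.4) hold.
Then \eqref{eq:oracle} is still valid, so that result is contained in the case $c=1$.
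\end{remark}

In place of taking expectations, we use the additive form of the Robbins--Siegmund theorem \cite{rs}.
Its standard proof is included for completeness.

\begin{lemma}\label{lem:rs}
Let $U_t,X_t,Y_t$ be finite, nonnegative, and adapted, with $U_0$ constant.
Suppose that $\E_tU_{t+1}+X_t\le U_t+Y_t$ for all $t$ and that $\sum_tY_t<\infty$ almost surely.
Then, almost surely, $U_t$ has a finite limit and $\sum_tX_t<\infty$.
\end{lemma}
\begin{proof}
For $N\in\mathbb{N}$, let $\rho=\inf\{t:\sum_{i\le t}Y_i>N\}$.
The process $N+U_{t\wedge\rho}+\sum_{i<t\wedge\rho}(X_i-Y_i)$ is a nonnegative supermartingale, so it has a finite limit almost surely.
On $\{\sum_tY_t\le N\}$ we have $\rho=\infty$, so $U_t+\sum_{i<t}X_i$ converges there.
As $U_t,X_t\ge0$, both claims follow on this event. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
After replacing $B$ by $B+1$, we also have $\E_t\norm{\bg_t}\le B(1+G_t^2)$, so \eqref{eq:length} holds.
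Put $D=KB$.
Lemma \ref{lem:descent} and \eqref{eq:weak} give $\E_tV_{t+1}+X_t\le V_t+Y_t$ with
\begin{equation*}
X_t=\tfrac c2a_tG_t^2,\qquad Y_t=Da_t^q+\big(Da_t^\alpha-\tfrac c2\big)^+a_tG_t^2.
\end{equation*}
Almost surely $a_t\to0$, so the last term is eventually zero and $\sum_tY_t<\infty$.
By Lemma \ref{lem:rs}, $V_t$ converges and $\sum_ta_tG_t^2<\infty$ almost surely.

In particular, both right-hand sides in \eqref{eq:length} are almost surely summable.
Let $\zeta_t$ be either $\norm{\bu_t}^q$ or $\norm{\bu_t}\one_{\{G_t>\epsilon\}}$.
Lemma \ref{lem:rs} with $U_t=\sum_{i<t}\zeta_i$, $X_t=0$, and $Y_t=\E_t\zeta_t$ shows that $\sum_t\zeta_t<\infty$ almost surely.
This gives the conclusions of Lemma \ref{lem:length}, exactly as in its proof.

Once $V_t$ is known to converge, the proof of Theorem \ref{thm:main} is pathwise.
It uses only these conclusions, $\sum_ta_tG_t^2<\infty$, and $\sum_ta_t=\infty$.
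It therefore yields (i)--(iii).
\end{proof}

\section{Conclusion and Discussion}
The three convergence theorems of Wang and Tang follow from one descent inequality and a first-moment bound on the distance travelled while the gradient is large.
The mean direction of the oracle matters only in the descent inequality.
After that, only the sizes of the steps are used, which is why Theorem \ref{thm:random} admits biased oracles and, for $\alpha<1$, noise of infinite variance.

As in \cite{wt}, the momentum factor is constant, and $\gamma_t$ must be chosen before $\bg_t$ is observed.
The first restriction is used in Lemma \ref{lem:rec}, and the second whenever $a_t$ is taken out of a conditional expectation.
Adaptive methods whose stepsize depends on the current sample are thus not covered.

\begin{thebibliography}{99}
\bibitem{rm} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22, 400--407, 1951.

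\bibitem{polyak} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4(5), 1--17, 1964.

\bibitem{nesterov} Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27, 372--376, 1983.

\bibitem{wt} Z. Wang and S. Tang, Convergence of gradient algorithms for nonconvex $C^{1+\alpha}$ cost functions, arXiv preprint, December 2020.

\bibitem{bt96} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Neuro-Dynamic Programming}, Athena Scientific, 1996.

\bibitem{bt00} D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, \emph{SIAM J. Optim.} 10, 627--642, 2000.

\bibitem{yan} Y. Yan, T. Yang, Z. Li, Q. Lin, and Y. Yang, A unified analysis of stochastic momentum methods for deep learning, arXiv:1808.10396, 2018.

\bibitem{orabona} F. Orabona, Almost sure convergence of SGD on smooth non-convex functions, blog post, \emph{Parameter-free Learning and Optimization Algorithms}, 2020. The lemma is restated in \cite[Section 4.1]{ly}.

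\bibitem{ly} J. Liu and Y. Yuan, On almost sure convergence rates of stochastic gradient methods, \emph{Conference on Learning Theory}, PMLR 178, arXiv:2202.04295, 2022.

\bibitem{ais} Ya. I. Alber, A. N. Iusem, and M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, \emph{Math. Program.} 81, 23--35, 1998.

\bibitem{hudiani} M. Hudiani, Convergence rate for the last iterate of stochastic gradient descent schemes, arXiv:2507.07281, 2025.

\bibitem{ml} A. Mukherjee and J. Liu, Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise, arXiv:2609.12119, 2026.

\bibitem{lm} X. Li and A. Milzarek, A unified convergence theorem for stochastic optimization methods, arXiv:2206.03907, 2022.

\bibitem{louzi} A. Louzi, Stochastic gradient descent revisited, arXiv:2412.06070, 2024.

\bibitem{qmm} J. Qiu, B. Ma, and A. Milzarek, Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, arXiv:2405.16954, 2024.

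\bibitem{gfj} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, Global convergence of the heavy-ball method for convex optimization, \emph{European Control Conference}, 310--315, 2015.

\bibitem{ysi} R. Yamada, N. Sato, and H. Iiduka, Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization, arXiv:2607.08104, 2026.

\bibitem{cgt} A. R. Conn, N. I. M. Gould, and Ph. L. Toint, \emph{Trust-Region Methods}, SIAM, 2000.

\bibitem{bsv} A. S. Bandeira, K. Scheinberg, and L. N. Vicente, Convergence of trust-region methods based on probabilistic models, \emph{SIAM J. Optim.} 24, 1238--1264, 2014.

\bibitem{rs} H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, \emph{Optimizing Methods in Statistics}, Academic Press, 233--257, 1971.
\end{thebibliography}

\end{document}
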